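# Limits of robust improvement on the projection onto a cone, with or without a residual vector

Claude

*Autonomous unpublished manuscript*

**Abstract** We study estimation, under quadratic loss, of a location vector restricted to a nonzero closed convex cone in $\mathbb R^p$. The errors are spherically symmetric with finite second moment, and there is a residual vector of dimension $k\ge0$. Among estimators that are no worse than the projection on the whole cone, for all such distributions, we ask what fraction of the risk at the vertex must remain. If $d$ is the statistical dimension of the cone, this fraction is exponentially small in $\min(d,p+k-d)$, with upper and lower bounds that match up to universal constants in the exponent and the prefactor. Thus the restriction supplies $p-d$ residual degrees of freedom, even when $k=0$. For multiples of the projection that must also be no worse off the cone, such as those of Fourdrinier, Strawderman and Wells, the best exponent has order $\min(d,k)$. We find the exact exponent for the unrestricted model as $\min(p,k)\to\infty$, and for the positive orthant as $p\to\infty$ with $k$ fixed.

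**Keywords** Convex cones · Lower bounds · Quadratic loss · Residual vector · Spherically symmetric distribution · Statistical dimension

## 1 Introduction

Our aim is to find out how much risk can be removed from a constrained least squares estimator when nothing is known about the errors except spherical symmetry. Let $Z=(X,U)$ be spherically symmetric about $(\theta,0)$ with finite second moment, where $\dim X=p$, $\dim U=k\ge0$ and $n=p+k$. The parameter $\theta$ lies in a closed convex cone $\mathcal C\ne\{0\}$, and the risk is $R(\theta,\delta)=E\|\delta-\theta\|^2$. Write $P$ for the projection onto $\mathcal C$, and $P^\circ=I-P$ for the projection onto its polar. The usual estimator is $\delta_0=PX$. Throughout,
$$A=\|PX\|^2,\qquad S=\|U\|^2,\qquad T=\|P^\circ X\|^2+\|U\|^2 .$$
The statistical dimension of $\mathcal C$ is $d=E\|PW\|^2\ge1/2$, where $W\sim N_p(0,I)$ (Amelunxen et al. 2014).

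Shrinkage of $\delta_0$ in the normal model was developed by Chang (1982), Sengupta and Sen (1991), Kuriki and Takemura (2000) and Amirdjanova and Woodroofe (2004). Fourdrinier, Strawderman and Wells (2006), henceforth FSW, obtained domination for all spherical distributions at once, as Cellier and Fourdrinier (1995) had in the unrestricted case. For a polyhedral cone and $k\ge1$, their estimators are
$$\Big(1-\frac{(J-2)_+\,r(A)}{A}\,\frac{S}{k+2}\Big)PX. \tag{1}$$
Here $J$ is the dimension of the smallest face containing $PX$, and $r$ is a nondecreasing function with values in $[0,2]$ that may depend on the face. Both FSW and the survey of Brandwein and Strawderman (2012) stress the role of $U$ in this kind of robustness.

Take the orthant $\mathbb R_+^p$ with standard normal errors. At $\theta=0$, the point toward which (1) shrinks, $\delta_0$ has risk $p/2$. Conditioning on $X$ shows that every estimator $PX+Sg(X)$ retains at least the fraction $1-(ES)^2/ES^2=2/(k+2)$ of this risk. We shall see that the fraction which must be retained is $e^{-\kappa p+o(p)}$, with the same $\kappa>0$ for every fixed $k$, including $k=0$.

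Call $\delta$ *robust* if $R(\theta,\delta)\le R(\theta,\delta_0)$ for all $\theta\in\mathcal C$ and all spherical distributions. Call it *safe* if this holds for all $\theta\in\mathbb R^p$ and, in addition, $\langle\delta,P^\circ X\rangle\le0$. The last condition is met by all $\mathcal C$-valued estimators and all scalar multiples of $PX$. The proof of FSW does not use $\theta\in\mathcal C$, so the estimators (1) are safe. Define
$$\rho(\mathcal C,k)=\inf_{\delta\text{ robust}}\ \sup\ \frac{R(0,\delta)}{R(0,\delta_0)},$$
where the supremum is over nondegenerate spherical distributions. Define $\rho^*(\mathcal C,k)$ in the same way with safe estimators. Our main result is that, for a universal $c>0$,
$$c\,e^{-4m}\le\rho(\mathcal C,k)\le18\,e^{-m/20},\qquad m=\min(d,n-d),$$
and that bounds of the same form hold for $\rho^*$ with $\min(d,k)$ in place of $m$.

The upper bound comes from estimating the scale by the full residual sum of squares $T$. Its null distribution is classical in order restricted testing (Robertson et al. 1988), and Meyer and Woodroofe (2000) showed that $ET\le\sigma^2(n-EJ)$ in the normal model. We need a weighted inequality of this type for every spherical density. The problem of doing well at a point under a risk constraint is that of Bickel (1983), and one of our lower bounds uses the argument of Brown and Low (1996). The other hides a prior on $\mathcal C$ inside an increase of the unknown scale.

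Section 2 proves the weighted inequality. Section 3 gives the estimators, and also improves on (1) itself. The main bounds are in Sect. 4, and Sect. 5 treats examples, two of them with exact exponents. Section 6 contains comments.

## 2 On a Stein-type inequality for closed convex cones

The homogeneity that FSW use on the faces of a polyhedral cone has a counterpart for every closed convex cone. It is a form of the local Steiner formula (see Schneider 2019), and we include a short proof.

**Lemma 1** *There are Borel functions $w_0,\dots,w_p\ge0$, positively homogeneous of degree zero and with sum one, such that for all $a,b>0$ and all Borel $g\ge0$,*
$$\int g(aPx+bP^\circ x)\,w_j(x)\,dx=a^{-j}b^{-(p-j)}\int g(x)\,w_j(x)\,dx. \tag{2}$$
*If $\mathcal C$ is polyhedral, $w_j(x)$ may be taken to indicate that $Px$ lies in the relative interior of a face of dimension $j$.*

*Proof* In the polyhedral case, the points projecting into the relative interior of a $j$-dimensional face $F$ form the set $\operatorname{ri}F+(\mathcal C^\circ\cap F^\perp)$. The map $x\mapsto aPx+bP^\circ x$ takes this set onto itself, and agrees there with a linear map of determinant $a^jb^{p-j}$. This gives (2).

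In general, let $\mathcal C_i$ be generated by the first $i$ terms of a dense sequence in $\mathcal C$. Its projection $P_i$ converges pointwise to $P$. Along a subsequence, the corresponding weights converge weak\* in $L^\infty$ of the unit sphere. Extend the limits homogeneously. If $g$ is continuous with compact support, then $g(aP_ix+bP_i^\circ x)$ converges in $L^1$, because the argument has norm at least $\min(a,b)\|x\|$. So (2) passes to the limit for these $g$, and they determine the measures on both sides. □

From now on $J$ is a random variable with $\Pr(J=j\mid Z)=w_j(X)$. For polyhedral cones it is the face dimension. Put
$$\mu_j(dz)=w_j(x)\,dx\,du,\qquad \Phi_{a,b}(x,u)=(aPx+bP^\circ x,\;bu).$$
Since $P(aPx+bP^\circ x)=aPx$, these maps form a group. The map $\Phi_{a,b}$ multiplies $A$ by $a^2$, $T$ by $b^2$, and the $\mu_j$-measure of a set by $a^jb^{n-j}$. Taking $a^2=1+2s$ and $b^2=1+2t$, we obtain for $Z\sim N_n(0,I)$
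$$E[e^{-sA-tT}\mid J=j]=(1+2s)^{-j/2}(1+2t)^{-(n-j)/2}. \tag{3}$$
In that case $A$ and $T$ are, given $J=j$, independent $\chi^2_j$ and $\chi^2_{n-j}$ variables, and $EJ=d$. Set
$$c_j=\frac{(j-2)_+}{n-j+2}.$$

**Lemma 2** *Let $Z$ have a spherical density, let $\theta\in\mathcal C$, and let $3\le j\le\min(p,n-1)$. Let $\phi\ge0$ be a Borel function with $E[\phi^2A;J=j]<\infty$. Suppose that, for each $z$ with $AT>0$, $a^2\phi(\Phi_{a,b}z)$ is nondecreasing in $a$ and $b^{-2}\phi(\Phi_{a,b}z)$ is nonincreasing in $b$. Then*
$$E[\phi\,\langle PX,X-\theta\rangle;\,J=j]\ \ge\ c_j\,E[\phi\,T;\,J=j]. \tag{4}$$

*Proof* Put $l=n-j$. By (3), $\{AT=0\}$ is $\mu_j$-null. Off this set write $z=\Phi_{a,b}\,\omega$ with $a=\sqrt A$ and $b=\sqrt T$. By scaling, the measure of $\{a\le a_0,\ b\le b_0,\ \omega\in D\}$ is proportional to $a_0^jb_0^l$. Hence, for some measure $\Theta$,
$$\mu_j(dz)=a^{j-1}b^{l-1}\,da\,db\,\Theta(d\omega).$$

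Fix $\omega=(x_0,u_0)$, and put $\alpha=\langle\theta,Px_0\rangle$ and $\beta=-\langle\theta,P^\circ x_0\rangle$. The restriction $\theta\in\mathcal C$ gives $\beta\ge0$. We have $\langle Px,x-\theta\rangle=a(a-\alpha)$, and the density of $Z$ is $f(q)$, where
$$q(a,b)=\|z-(\theta,0)\|^2=a^2-2\alpha a+b^2+2\beta b+\|\theta\|^2\ge b^2 .$$
Let $F(t)=\frac12\int_t^\infty f$. This is finite for $t>0$ and is $o(t^{1-n/2})$ at infinity.

Integration by parts in $a$ gives, for $t\ge0$,
$$\int_t^\infty a^{j-2}(a-\alpha)f(q)\,da=t^{j-2}F(q(t,b))+(j-2)\int_t^\infty a^{j-3}F(q)\,da .$$
The level sets of $a\mapsto a^2\phi$ are half-lines. Dropping the boundary term and integrating over the levels yields
$$\int_0^\infty\phi\,a^{j}(a-\alpha)f(q)\,da\ge(j-2)\int_0^\infty\phi\,a^{j-1}F(q)\,da. \tag{5}$$
Fubini's theorem applies for almost every $(b,\omega)$, since the left side of (4) converges absolutely by the Cauchy–Schwarz inequality.

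Now fix $a$. Because $\beta\ge0$,
$$F(q(a,t))=\int_t^\infty(b+\beta)f(q)\,db\ge\int_t^\infty b\,f(q)\,db .$$
Also $\phi(a,t)\ge(t/b)^2\phi(a,b)$ for $t\le b$. Therefore
$$\int_0^\infty\phi(a,t)\,t^{l-1}F(q(a,t))\,dt\ge\frac1{l+2}\int_0^\infty\phi(a,b)\,b^{l+1}f(q)\,db. \tag{6}$$
Integrate (5) against $b^{l-1}db\,\Theta(d\omega)$ and apply (6) to obtain (4). □

*Remark 1* If $k\ge1$, the same proof works with the group $(x,u)\mapsto(aPx+P^\circ x,bu)$. Now $b=\sqrt S$, $l=k$ and $\beta=0$, and the constant term of $q$ depends on $\omega$. Thus (4) holds for every $\theta\in\mathbb R^p$ when $c_jT$ is replaced by $(j-2)S/(k+2)$ and the monotonicity conditions refer to this group. This is the version that corresponds to the identity of FSW.

## 3 Improved estimation with the full residual sum of squares

For a constant $0\le r\le2$, define
$$\delta_r=\sum_{j=0}^pw_j(X)\Big(1-\frac{r\,c_jT}{A}\Big)_+PX,\qquad
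\delta^*=\sum_{j=0}^pw_j(X)\Big(1-\frac{2(j-2)_+S}{(k+2)A}\Big)_+PX .$$
Both are zero when $A=0$. For a polyhedral cone, the first is simply
$$\delta_r=\Big(1-r\,\frac{(J-2)_+}{n-J+2}\,\frac{\|X-PX\|^2+\|U\|^2}{\|PX\|^2}\Big)_+PX .$$

**Theorem 1** (a) *For every closed convex cone and every $k\ge0$, $\delta_r$ is robust and $\delta^*$ is safe.*

(b) *Let $\mathcal C$ be polyhedral with nonempty interior, let $k\ge1$, and let the functions $r$ in (1) be bounded by $\bar r\in(0,2]$. Replacing $S/(k+2)$ in (1) by*
$$\max\Big\{\frac S{k+2},\ \frac{T}{\bar r\,(n-J+2)}\Big\}$$
*does not increase the risk, for any $\theta\in\mathcal C$ and any spherical density. The decrease is strict if the density is positive and $r\not\equiv0$ on some proper face of dimension at least three.*

*Proof* Since $PX\perp P^\circ X$,
$$\|(1-\phi)PX-\theta\|^2-\|PX-\theta\|^2=\phi^2A-2\phi\langle PX,X-\theta\rangle. \tag{7}$$

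(a) Let $\phi_j=\min(1,rc_jT/A)$. For $j\le2$ there is no shrinkage. The same is true for $j=n$, since $T=0$ $\mu_n$-almost everywhere by (3). For the other $j$, Lemma 2 applies. If $Z$ has a density, Jensen's inequality and (7) give
$$R(\theta,\delta_r)-R(\theta,\delta_0)\le E[\phi_J(\phi_JA-2c_JT)]\le0 .$$
Remark 1 gives the corresponding inequality for $\delta^*$ and all $\theta\in\mathbb R^p$ when $k\ge1$, while $\delta^*=\delta_0$ when $k=0$. Lemma 4 in the Appendix removes the assumption of a density.

(b) First apply (4) to $\phi=\min(M,T/A)$, for which $\phi^2A\le\phi T$. The Cauchy–Schwarz inequality gives $c_j^2E[\phi T;J=j]\le E\|X-\theta\|^2$. Letting $M\to\infty$ shows that $E[T^2/A;J\ge3]<\infty$, so all the terms below are integrable.

We next argue as Stein (1964) did for the variance. Write the old and new estimators as $(1-\psi_0)PX$ and $(1-\psi_1)PX$. The difference
$$\phi=\psi_1-\psi_0=\frac{(J-2)_+r(A)}{A}\Big(\frac T{\bar r(n-J+2)}-\frac S{k+2}\Big)_+$$
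satisfies the conditions of Lemma 2, because $\Phi_{a,b}$ preserves the face and multiplies both $S$ and $T$ by $b^2$. On $\{\phi>0\}$ we have $\psi_1A\le c_JT$. By (7) and (4), the change in risk is at most
$$E\big[\phi\{(\psi_1+\psi_0)A-2c_JT\}\big]\le-E[\phi^2A].$$
Under the last hypothesis of (b), $\phi>0$ with positive probability. □

## 4 The least risk at the vertex

We shall use the following standard change of measure.

**Lemma 3** *Let $L=dQ/dQ_0$ and $Q(B)\ge\eta>0$. If $Q(\log L>t)\le\eta/2$, then $Q_0(B)\ge\eta e^{-t}/2$. If $\log L$ has mean $K$ and variance $V$ under $Q$, one may take $t=K+(2V/\eta)^{1/2}$.*

*Proof* We have $Q_0(B)\ge e^{-t}Q(B\cap\{\log L\le t\})$. The last statement is Chebyshev's inequality. □

**Theorem 2** *Let $\mathcal C\neq\{0\}$ be a closed convex cone and $k\ge0$. Put $m=\min(d,n-d)$ and $m^*=\min(d,k)$. For a universal constant $c>0$,*
$$c\,e^{-4m}\le\rho(\mathcal C,k)\le18\,e^{-m/20},\qquad
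\tfrac1{14}\,e^{-4m^*}\le\rho^*(\mathcal C,k)\le12\,e^{-m^*/20}.$$
*Moreover, $\rho^*(\mathcal C,k)\ge2^{-k-2}$ and $\rho^*(\mathcal C,0)=1$. The upper bounds are met by $\delta_2$ and $\delta^*$. The lower bounds hold for the risk ratio at each single distribution $N_n(0,\sigma^2I)$, even if comparison with $\delta_0$ is required only under normal errors of all variances.*

*Proof* Write $\nu=n-d$.

*Upper bounds.* The estimators $\delta_2$, $\delta^*$ and $\delta_0$ are positively homogeneous. Their risk ratios at $\theta=0$ therefore do not depend on the spherical distribution, and we take $Z\sim N_n(0,I)$. By Jensen's inequality and (3),
$$R(0,\delta_2)\le E[A;\,A>2c_JT]=E[J\pi_J],\qquad \pi_j=\Pr(\chi^2_{j+2}>2c_j\chi^2_{n-j}).$$
Define
$$H(t)=\tfrac12\{\log(1+t)-t\log2\},\qquad0\le t\le1 .$$
For $j\ge3$ put $t=(j-2)/n$, so that $c_j=t/(1-t)$. The exponential Markov inequality with parameter $(1-t)/4$ gives
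$$\pi_j\le2^{(j+2)/2}(1+t)^{-(n+2)/2}\le4e^{-nH(t)} .$$
Since $H'\le(1-\log2)/2$, it follows that
$$\pi_j\le6e^{-nH(j/n)}. \tag{8}$$
For $j\le2$ the right side exceeds one, so (8) holds for all $j$. The function $H$ is concave, vanishes at $0$ and $1$, and has $H(1/2)>1/34$. Hence
$$\pi_j\le6\big(e^{-j/17}+e^{-(n-j)/17}\big).$$

We now follow McCoy and Tropp (2014). Let $\psi(\lambda)=\log Ee^{\lambda A}$ for $\lambda\le0$. Since $\|\nabla A\|^2=4A$, the Gaussian logarithmic Sobolev inequality gives $\lambda\psi'-\psi\le2\lambda^2\psi'$. So $(1-2\lambda)\psi/\lambda$ is nonincreasing, with limit $d$ at zero. Therefore $Ee^{-sA}\le e^{-sd/(1+2s)}$ for $s>0$. The same holds for $T$, with $\nu$ in place of $d$. Choosing $1+2s=e^{2/17}$ and using (3), we get
$$Ee^{-J/17}\le e^{-d/20},\qquad Ee^{-(n-J)/17}\le e^{-\nu/20}. \tag{9}$$
As $J$ and $e^{-J/17}$ have nonpositive covariance, and $J\le n$,
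$$\frac{R(0,\delta_2)}d\le6e^{-d/20}+6\Big(1+\frac\nu d\Big)e^{-\nu/20}.$$
If $m\ge10$, the last term is at most $12e^{-m/20}$. This is clear for $\nu\le d$, and for $\nu\ge d$ the term decreases in $\nu$. If $m<10$, the claimed bound exceeds one and follows from Theorem 1.

For $\delta^*$ and $k\ge1$, use (8) with $j+k$ in place of $n$. The ratio is then at most $6(e^{-d/20}+e^{-k/17})$. For $k=0$ the bound is trivial.

*Lower bound in terms of $d$.* Suppose that $\delta$ is no worse than $\delta_0$ on $\mathcal C$ under all normal errors. This property, and the one required for $\rho^*$, are preserved by $\delta\mapsto\delta(\sigma\,\cdot)/\sigma$. So in each lower bound we may choose the variance at the vertex freely.

Let $X=\theta+\xi$ with $\theta\in\mathcal C$ and standard normal errors. The projection inequality and the Lipschitz property of $P$ give
$$\|PX-\theta\|^2\le\langle\xi,PX-\theta\rangle\le\|P\xi\|(\|P\xi\|+\|\theta\|)-\langle\xi,\theta\rangle .$$
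Thus $R(\theta,\delta)\le d+\|\theta\|\sqrt d$. For $\|\theta\|=2\sqrt d$ it follows that $\|E_\theta\delta\|\ge(2-\sqrt3)\sqrt d$. The Cauchy–Schwarz inequality gives $\|E_\theta\delta\|^2\le e^{\|\theta\|^2}R(0,\delta)$. Hence
$$R(0,\delta)/d\ge e^{-4d}/14. \tag{10}$$

*Lower bound in terms of $\nu$.* Under a probability $Q$, let $W,\xi,U$ be independent standard normal vectors, and put $\theta=\sqrt\tau\,PW$ and $X=\theta+\xi$. Since $\theta\in\mathcal C$, we have $E_Q\|\delta-\theta\|^2\le p$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|PW\|\le1$, and so $E(\|PW\|-\sqrt d)^2\le2$.

Let $B=\{\|\delta\|>\varepsilon\sqrt d\}$ with $0<\varepsilon<\sqrt\tau$. On its complement,
$$(\sqrt\tau-\varepsilon)\sqrt d\le\|\delta-\theta\|+\sqrt\tau\,\big|\|PW\|-\sqrt d\big| .$$
Taking $L^2$ norms gives
$$Q(B^c)^{1/2}\le\frac{\sqrt p+\sqrt{2\tau}}{(\sqrt\tau-\varepsilon)\sqrt d}. \tag{11}$$

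If $d<\max(\nu,800)$, then $d\le m+800$ and (10) suffices. Otherwise $p\le2d$, and (11) with $\tau=4$ and $\varepsilon=1/4$ gives $Q(B)\ge1/4$.

Under $Q_0$, let instead $X=2W+\xi$ and $U\sim N_k(0,5I)$, so that $Z\sim N_n(0,5I)$. The likelihood ratio $L$ of $(W,X,U)$ satisfies, under $Q$,
$$\log L=2\|P^\circ W\|^2-2\langle\xi,P^\circ W\rangle+\tfrac k2\log5-\tfrac25\|U\|^2 .$$
Here $E\|P^\circ W\|^2=p-d$, and $\operatorname{Var}\|P^\circ W\|^2\le4(p-d)$ by the Poincaré inequality. So $K\le2\nu$ and $V\le20\nu$. Since $2\nu+\sqrt{160\nu}\le4\nu+20$, Lemma 3 gives $Q_0(B)\ge e^{-4\nu-20}/8$. The risk ratio under $Q_0$ is at least $Q_0(B)/80$, which proves the lower bound for $\rho$.

*Lower bound in terms of $k$.* Suppose now that the comparison holds on all of $\mathbb R^p$ and that $\langle\delta,P^\circ X\rangle\le0$. Under $Q$, take $\theta\sim N_p(0,\tau I)$ with $\tau>1$, and standard normal errors. The posterior mean is $\gamma X$, where $\gamma=\tau/(1+\tau)$. Comparing Bayes risks gives
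$$E_Q\|\delta-\gamma X\|^2\le(1-\gamma)^2E_QA+\gamma^2E_Q\|P^\circ X\|^2 .$$
The sign condition gives
$$\|\delta-\gamma X\|^2\ge\|\delta-\gamma PX\|^2+\gamma^2\|P^\circ X\|^2 .$$
Hence $E_Q\|\delta-\gamma PX\|^2\le(1-\gamma)^2E_QA$, and so $E_Q\|\delta\|^2\ge(2\gamma-1)^2E_QA$.

Under $Q_0=N_n(0,(1+\tau)I)$ the distribution of $X$ is the same as under $Q$, and the likelihood ratio $dQ/dQ_0$ of $Z$ is at most $(1+\tau)^{k/2}$. The risk ratio under $Q_0$ is therefore at least
$$\Big(\frac{\tau-1}{\tau+1}\Big)^2(1+\tau)^{-k/2}.$$
The choice $\tau=3$ gives $2^{-k-2}$, and $\tau\to\infty$ gives one when $k=0$. Together with (10), this completes the proof. □

*Remark 2* The gain extends to a large neighborhood of the vertex. Take standard normal errors and $\theta\in\mathcal C$ with $\|\theta\|^2\le m/40$. By (8) and (9), the event $\{A>2c_JT\}$ has probability at most $12e^{-m/20}$ at the vertex. By the Cauchy–Schwarz inequality, its probability at $\theta$ is at most $\sqrt{12}\,e^{-m/80}$. Since $\|PX-\theta\|\le\|P\xi\|+2\|\theta\|$ has fourth moment $O(d^2)$, convexity of the loss gives
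$$R(\theta,\delta_2)\le\|\theta\|^2+O(d\,e^{-m/160}).$$

## 5 Examples and exact exponents

*Example 1* For the simple order cone $\{\theta_1\le\dots\le\theta_p\}$ we have $d=\sum_{i\le p}1/i$. For $p\ge5$ and every $k$, Theorem 2 places $\rho$ between a constant multiple of $p^{-4}$ and $18p^{-1/20}$.

*Example 2* For $\mathbb R_+^s\times\mathbb R^{p-s}$ we have $m=\min(p-s/2,\ k+s/2)$. Each sign restriction counts as half a residual degree of freedom. As $p\to\infty$, $\rho\to0$ if and only if $k+s\to\infty$, whereas $\rho^*\to0$ if and only if $k\to\infty$.

*Example 3* In the unrestricted model, $\delta_2$ has the best possible exponent.

**Theorem 3** *As $m=\min(p,k)\to\infty$,*
$$-\log\rho(\mathbb R^p,k)=\frac{p+k}2\log\Big(1+\frac p{p+k}\Big)-\frac p2\log2+o(m).$$

*Proof* The main term is $nH(p/n)$. Since $J=p$, (8) gives $\rho\le6e^{-nH(p/n)}$.

Conversely, fix $\tau>1$ and $0<\varepsilon<\sqrt\tau-1$. By (11), $Q(B)$ stays bounded away from zero for large $p$. Under $Q$, $Z$ has distribution $N_p(0,(1+\tau)I)\otimes N_k(0,I)$. Compare it with $Q_0=N_n(0,vI)$, where $v=1+\tau p/n$. The log-likelihood ratio has mean and variance
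$$K(\tau)=\frac n2\log v-\frac p2\log(1+\tau),\qquad V=\frac{\tau^2pk}{2nv^2}\le\frac{\tau^2m}2 .$$
Moreover $K(1)=nH(p/n)$ and $K'\le pk/(2n)\le m/2$. Lemma 3 now gives
$$-\log\rho\le nH(p/n)+(\tau-1)m/2+O_\tau(\sqrt m).$$
Since $\tau>1$ is arbitrary, the result follows. □

*Example 4* Let $\mathcal C=\mathbb R_+^p$ and fix $k$. At the vertex, $J$ is binomial$(p,1/2)$. By (3), the conditional standard normal risk of $\delta_1$ given $J=j\ge3$ is at most $2n/(n-j+2)$. So $R(0,\delta_1)\le4+o(1)$ as $p\to\infty$, compared with at least $p/(k+2)$ for (1).

To describe the optimum, let $\xi_1\sim N(0,1)$ and $\ell(t)=E\{(t+\xi_1)_+-t\}^2$. This is a bounded continuous function of $t\ge0$. For a distribution $G$ on $[0,\infty)$ with finite second moment $m_2(G)$, put
$$\ell(G)=\int\ell\,dG,\qquad M_G=\max\{m_2(G),\ell(G)\}.$$
With $h$ denoting differential entropy, define
$$\kappa=\inf_G\Big\{\tfrac12\log\big(2\pi e(1+M_G)\big)-h\big(G*N(0,1)\big)\Big\}.$$

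We use the following form of Sanov's theorem (Ben Arous et al. 2001; see also Kim and Ramanan 2018). The empirical distribution of the coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$ satisfies a large deviation principle in the weak topology, with speed $n$. Its good rate function is $\Lambda(\mu)=\frac12\log(2\pi e)-h(\mu)$ if $m_2(\mu)\le1$, and is infinite otherwise.

**Theorem 4** *For each fixed $k\ge0$, $-p^{-1}\log\rho(\mathbb R_+^p,k)\to\kappa$ as $p\to\infty$. Moreover $1/40\le\kappa\le\frac12\log\frac32$.*

*Proof* The point mass $G$ at zero gives $\kappa\le\frac12\log\frac32<\frac14$. The bound $\kappa\ge1/40$ will follow from the limit and Theorem 2, since $m=p/2$.

*Lower bound on $\rho$.* Fix $G$ and $M>M_G$. Under $Q$, let $\theta_2,\dots,\theta_p$ be independent with distribution $G$, let $\theta_1=\{p(M-m_2(G))\}^{1/2}$, and let the errors be standard normal. Then $\|\theta\|^2/p\to M$ in probability, while every robust $\delta$ has Bayes risk at most $1+p\,\ell(G)$.

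Choose $0<\varepsilon<(\sqrt M-\sqrt{\ell(G)})/2$. By Markov's inequality, $Q(\|\delta\|>\varepsilon\sqrt p)$ is bounded away from zero for large $p$, uniformly in $\delta$. Let $L$ be the likelihood ratio of $Z$ against $Q_0=N_n(0,(1+M)I)$. The law of large numbers gives
$$p^{-1}\log L\to\tfrac12\log\big(2\pi e(1+M)\big)-h\big(G*N(0,1)\big)$$
in $Q$-probability. Applying Lemma 3 and optimizing over $M$ and $G$, we obtain $\limsup(-p^{-1}\log\rho)\le\kappa$.

*Construction.* For $Z\sim N_n(0,I)$ and a small enough fixed $\varepsilon_0\in(0,1)$,
$$\Pr(T<\varepsilon_0\|Z\|^2)\le Ee^{(\|Z\|^2-T/\varepsilon_0)/4}\le e^{-p/4}. \tag{12}$$
Indeed, the factor from each coordinate of $X$ tends to $2^{-1/2}$ as $\varepsilon_0\to0$, and the factors from $U$ are at most one.

Put $M_0=(1+\varepsilon_0^{-1/2})^2$. Let $\mathcal B$ be the set of distributions of $Y/\sqrt{1+M}$, where $Y\sim G*N(0,1)$ and $M_G\le M\le M_0$. This set is weakly compact, and $\Lambda\ge\kappa$ on it. Given $\eta>0$, choose a closed neighborhood $\mathcal N$ of $\mathcal B$ on which $\Lambda\ge\kappa-\eta$.

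Let $\hat\mu_z$ be the empirical distribution of the coordinates of $\sqrt n\,z/\|z\|$, and put
$$\mathcal A=\{z\ne0:\ \hat\mu_z\notin\mathcal N,\ T\ge\varepsilon_0\|z\|^2\}.$$
Define $\delta=0$ on $\mathcal A$ and $\delta=\delta_1$ elsewhere. This estimator is positively homogeneous and $\|\delta\|\le\|Z\|$. Its risk ratio at the vertex is therefore at most $(2n/p)\Pr(\mathcal A^c)$. By (12) and the large deviation bound, this is at most $e^{-(\kappa-\eta)p+o(p)}$. It remains to show that $\delta$ is robust for large $p$.

*Robustness.* Every spherical distribution is a mixture of uniform distributions on spheres, and radius zero gives zero loss. If robustness fails for infinitely many $p$, homogeneity provides points $\theta\in\mathbb R_+^p$ at which $\delta$ is worse than $\delta_0$ for the uniform error of radius $\sqrt n$.

For this error $T\le n$, so $Z\in\mathcal A$ is possible only if $\|\theta\|^2\le M_0n$. Since $\delta_1$ is robust, our points satisfy this bound. Along a subsequence, $\|\theta\|^2/n\to M\le M_0$, and the empirical distribution of $\theta$ tends weakly to some $G$ with $m_2(G)\le M$.

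Let $Y=\vartheta+\xi_1$, where $\vartheta\sim G$ is independent of $\xi_1$. Put $t=\Pr(Y>0)\in(0,1)$ and $T_\infty=E\min(Y,0)^2$. Stein's identity and $\vartheta\ge0$ give
$$0<T_\infty\le E[\xi_1\min(Y,0)]=1-t .$$
Represent the error as $\sqrt n\,\xi/\|\xi\|$ with $\xi\sim N_n(0,I)$. Chebyshev's inequality gives the following limits in probability:
$$\frac Jn\to t,\qquad\frac Tn\to T_\infty,\qquad\frac An\to A_\infty=1+M-T_\infty,$$
$$\frac{\langle PX,X-\theta\rangle}n\to t,\qquad\frac{\|PX-\theta\|^2}n\to\ell(G).$$
Likewise, $\hat\mu_Z$ tends to the distribution of $Y/\sqrt{1+M}$.

The shrinkage fraction of $\delta_1$ tends to $\phi=\min\{1,\ tT_\infty/((1-t)A_\infty)\}>0$, and $\phi A_\infty\le t$. By (7), its loss divided by $n$ tends to
$$\ell_1=\ell(G)+\phi(\phi A_\infty-2t)<\ell(G).$$
All the losses divided by $n$ are uniformly bounded, so we may take expectations. There are two cases.

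- If $M\ge\ell(G)$, the limit of $\hat\mu_Z$ belongs to $\mathcal B$. Then $\Pr(\mathcal A)\to0$ and $R(\theta,\delta)/n\to\ell_1$.
- If $M<\ell(G)$, then $\limsup R(\theta,\delta)/n\le\max(M,\ell_1)$.

In both cases the bound is less than $\ell(G)=\lim R(\theta,\delta_0)/n$. This contradicts the choice of $\theta$. □

## 6 Extensions and comments

Theorem 2 shows where a residual vector is needed. Without one, no safe estimator gains anything at the vertex. If the restriction is trusted, the distance from $X$ to the cone can take its place. Because $\theta\in\mathcal C$, the term $\beta$ in Lemma 2 has the sign that protects against shrinking too much.

The bounds for $\rho^*$ also apply to the "vague information" problem of FSW when the target is a closed convex cone $\mathcal K\ne\mathbb R^p$. Take $\mathcal C=\mathcal K^\circ$. As Kuriki and Takemura (2000) observed, the loss of $X-\phi PX$ minus that of $X$ equals (7). So $X-\phi PX$ is no worse than $X$ on $\mathbb R^p$, for all spherical distributions, exactly when $(1-\phi)PX$ is safe. Vague information therefore supplies no residual degrees of freedom to estimators of this form.

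We do not claim that the constants $4$ and $1/20$ are sharp, or that our estimators are admissible. The exact exponent for other cones, including the simple order cone, is not determined here.

## 7 Appendix

**Lemma 4** *Let $n\ge2$, and let $\delta$ be Borel and continuous along every open ray from the origin. Fix $\theta$, and suppose that $\delta(\theta,0)=P\theta$. If $R(\theta,\delta)\le R(\theta,\delta_0)$ for all spherical densities, then the same holds for all spherical distributions.*

*Proof* The hypothesis gives the inequality for the uniform distribution of radius $s$, for almost every $s>0$. With $\zeta=(\theta,0)$, the risk under this distribution is a constant multiple of
$$s^{2-n}\int_{\|\omega\|=1}\ \sum_t\frac{t^{n-1}\|\delta(t\omega)-\theta\|^2}{|t-\langle\zeta,\omega\rangle|}\,d\omega,$$
where $t$ runs over the simple positive roots of $\|t\omega-\zeta\|^2=s^2$. Such roots persist and move continuously under small changes of $s$. By Fatou's lemma, the risk of $\delta$ is lower semicontinuous in $s$. The risk of $\delta_0$ is continuous, so the inequality holds for every $s>0$. At $s=0$ the two risks agree. Mixing over $s$ finishes the proof. □

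For $n=1$ the estimators of Theorem 1(a) equal $\delta_0$, so the lemma is not needed.

## References

Amelunxen, D., Lotz, M., McCoy, M. B., Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, *3*, 224–294.

Amirdjanova, A., Woodroofe, M. (2004). Shrinkage estimation for convex polyhedral cones. *Statistics and Probability Letters*, *70*, 87–94.

Ben Arous, G., Dembo, A., Guionnet, A. (2001). Aging of spherical spin glasses. *Probability Theory and Related Fields*, *120*, 1–67.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In: *Recent advances in statistics* (pp. 511–528). New York: Academic Press.

Brandwein, A. C., Strawderman, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. *Statistical Science*, *27*, 11–23.

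Brown, L. D., Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, *24*, 2524–2535.

Cellier, D., Fourdrinier, D. (1995). Shrinkage estimators under spherical symmetry for the general linear model. *Journal of Multivariate Analysis*, *52*, 338–351.

Chang, Y.-T. (1982). Stein-type estimators for parameters in truncated spaces. *Keio Science and Technology Reports*, *35*, 185–193.

Fourdrinier, D., Strawderman, W. E., Wells, M. T. (2006). Estimation of a location parameter with restrictions or "vague information" for spherically symmetric distributions. *Annals of the Institute of Statistical Mathematics*, *58*, 73–92.

Kim, S. S., Ramanan, K. (2018). A conditional limit theorem for high-dimensional $\ell^p$-spheres. *Journal of Applied Probability*, *55*, 1060–1077.

Kuriki, S., Takemura, A. (2000). Shrinkage estimation towards a closed convex set with a smooth boundary. *Journal of Multivariate Analysis*, *75*, 79–111.

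McCoy, M. B., Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete and Computational Geometry*, *51*, 926–963.

Meyer, M., Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *The Annals of Statistics*, *28*, 1083–1104.

Robertson, T., Wright, F. T., Dykstra, R. L. (1988). *Order restricted statistical inference*. New York: Wiley.

Schneider, R. (2019). Conic support measures. *Journal of Mathematical Analysis and Applications*, *471*, 812–825.

Sengupta, D., Sen, P. K. (1991). Shrinkage estimation in a restricted parameter space. *Sankhyā*, *53*, 389–411.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Annals of the Institute of Statistical Mathematics*, *16*, 155–160.
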